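\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red,bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Af}{\mathbf{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Time-inconsistent singular control problems:\\ A short proof of the verification theorem\\ for strong and mild thresholds}
\author{Claude}
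\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Bodnariu, Lindensj\"o and Rodosthenous for singular control of a one-dimensional diffusion under weighted discounting. The theorem considers a strategy with one reflecting or inaccessible threshold whose associated boundary value problems are solvable, and characterises when it is a weak equilibrium. Our proof removes the control from the cost of a deviation by an integration by parts. The result is a single expansion that holds for all continuous deviations and contains no derivative of the candidate cost. Sufficiency and necessity each follow from it in a few lines, without local time estimates or second-order smooth fit at the threshold. The argument also dispenses with the domination hypothesis of the original theorem, and needs only that the discount rate and its reciprocal have finite means.
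\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we revisit the verification theorem of Bodnariu, Lindensj\"o and Rodosthenous \cite[Theorem 4.4]{BLR} and prove it by a shorter route.\footnote{All numbering from \cite{BLR}, and all comparisons with its proof, refer to the version of July 2025.}
The theorem concerns a decision maker who pays a running cost determined by a one-dimensional diffusion, and who can lower the diffusion at unit price. Costs are discounted by a mixture of exponentials, that is, by a weighted discount function in the sense of \cite{EWZ}. A plan that is best today therefore need not be best tomorrow.

Following Strotz \cite{Strotz}, such a problem is treated as a game between the successive selves of the decision maker (see \cite{BKM} for the general theory). In the weak equilibrium used here, the self at state $x$ may deviate until the state leaves $(x-\epsilon,x+\epsilon)$, and must gain nothing to first order in the mean exit time. The same type of condition is used for stopping problems in \cite{BCL,CL}.

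For singular control, Liang, Luo and Yuan \cite{LLY} study equilibria described by a waiting region and an action region. Further verification theorems in that framework appear in \cite{CaoGLL,ChenGLL}, where deviations last for a short deterministic time. The theorem of \cite{BLR} also covers absolutely continuous controls whose rate explodes and makes a threshold inaccessible, and its conditions are both necessary and sufficient.

The only earlier proof of this theorem that we know is the one in \cite{BLR}. It applies the It\^o--Tanaka formula to the candidate costs along each deviation, which produces integrals against the deviating control. The discount factors are then removed with an exit time estimate from \cite{CL} and a joint estimate of exit time and local time from \cite{BCL}. Sufficiency requires a preliminary proof that the candidate cost is $\mathcal C^2$ across the threshold. Necessity uses a third imported lemma, on the time spent on either side of a discontinuity of the rate.

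Write $V$ for the candidate cost and $U(x):=V(x)-x$. We contribute the following.
\begin{enumerate}[(i)]
\item We show that any continuous deviation, followed from $x$ until the exit time $\theta$ of a small interval, changes the cost by
\[
\E_x[U(X_\theta)]-U(x)+\big(\phi(x)+o(1)\big)\E_x[\theta],
\]
where $\phi$ is an explicit continuous function (Proposition \ref{prop:exp}). The formula contains no integral against the control and no derivative of $V$, so one computation covers both reflection and discontinuous rates.

\item We deduce the theorem from this formula. For sufficiency, $U$ attains its minimum at and above the threshold, so $U(X_\theta)\geq U(x)$ holds there path by path. This replaces the smooth fit argument. Below the threshold the classical It\^o formula applies. For necessity, two deviations are enough: jumping at once, and doing nothing.

\item We retain the assumption that the boundary value problems of the candidate are solvable, but obtain all the integrability we need from the resolvent equation. The domination hypothesis of \cite{BLR} can thus be dropped, and the second moment of the discount rate is replaced by the first.
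\end{enumerate}

The individual tools are classical. Exchanging a proportional control cost for a running cost is familiar from time-consistent singular control; see \cite{HT}, and the net convenience yield in \cite{Alvarez,LS}. The quotient $(\E_x[U(X_\theta)]-U(x))/\E_x[\theta]$ is the one that defines Dynkin's characteristic operator \cite{Dynkin}. Our bound on $\E_x[\theta^2]$ is the standard argument of Khas'minskii type. Three elementary steps are shared with \cite{BLR}: identifying the candidate cost by It\^o's formula, the $\mathcal C^2$ regularity below the threshold, and the check that jumps are unprofitable. We prove these too, and use no result of \cite{BCL,BLR,CL}.

Sections \ref{sec:model} and \ref{sec:adm} recall the model, the strategies and the equilibrium notion, all of which are due to \cite{BLR}. Section \ref{sec:main} states and proves the theorem. The inventory case studies of \cite{BLR} are not revisited.

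\section{Problem formulation}\label{sec:model}

\subsection{The mathematical model}

Let $W$ be a Brownian motion on a filtered probability space with the usual conditions, and let $-\infty\leq l<r\leq\infty$. A control process $D$ is adapted, non-decreasing and right-continuous, with $D_{0-}=0$. The state follows
\begin{equation}\label{X}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_{0-}=x\in(l,r),
\end{equation}
until it is absorbed at $\tau:=\inf\{t\geq0:X_t=l\}$. Jumps below $l$ are not allowed. If $l=-\infty$, continuity at $l$ refers to the extended real line. We write $\Af g:=\mu g'+\frac12\sigma^2g''$.

\begin{assumption}[Standing assumption]
The coefficients $\mu$ and $\sigma$ are Lipschitz on $(l,r)$, with $\sigma>0$, and the uncontrolled diffusion does not reach $r$ in finite time. The running cost $f:[l,r)\to[0,\infty)$ is continuous and non-decreasing.
\end{assumption}

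\subsection{The time-inconsistent cost criterion}

With the convention $e^{-\infty}=0$, the cost of $D$ at a fixed discount rate $q>0$ is
\begin{equation}\label{w}
w(x;q,D):=\E_x\bigg[\int_{[0,\tau]}e^{-qt}\big(f(X_t)\,dt+dD_t\big)+e^{-q\tau}\frac{f(l)}{q}\bigg],
\end{equation}
and $w(l;q,D):=f(l)/q$. The decision maker averages over $q$ with a distribution $F$, which gives the time-inconsistent criterion
\begin{equation}\label{J}
J(x;D):=\int_0^\infty w(x;q,D)\,dF(q).
\end{equation}

\begin{assumption}[Standing assumption]\label{ass:F}
$F$ is a probability distribution on $(0,\infty)$ such that $\int_0^\infty(q+q^{-1})\,dF(q)<\infty$. Its support in $(0,\infty)$ is denoted by $Q$.
\end{assumption}

\section{Admissible controls \& Equilibrium definition}\label{sec:adm}

\subsection{Generalised threshold control strategies}

For $\beta\in(l,r]$, a \emph{rate} is a c\`adl\`ag function $u:(l,\beta)\to[0,\infty)$ with finitely many discontinuities in each compact subinterval. Given a rate and any $y_0\in(l,\beta)$, let
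\begin{equation}\label{rho}
\rho(y):=\exp\bigg\{2\int_{y_0}^y\frac{\mu(z)-u(z)}{\sigma^2(z)}\,dz\bigg\},\qquad y\in(l,\beta),
\end{equation}
so that $1/\rho$ is the scale density of the diffusion with drift $\mu-u$ and volatility $\sigma$.

\begin{definition}[Generalised threshold control strategy]\label{def:strategy}
Such a strategy is a triple $(u,\cS,\delta)$, where $u$ is a rate on some $(l,\beta)$ and $\cS$ is the union of the intervals
\[
\cS_i=[b_i,a_i]\ \ (1\leq i<n),\qquad \cS_n=[b_n,r),\qquad l\leq b_1\leq a_1<b_2\leq\dots<b_n\leq r,
\]
all contained in $\mathbb R$. If $\beta=r$, then $\delta=0$. If $\beta<r$, then $b_n=\beta$, $0<\delta<\beta-a_{n-1}$ (with $a_0:=l$), and
\begin{equation}\label{feller}
\int_{y_0}^\beta\frac1{\rho(y)}\int_{y_0}^y\frac{2\rho(z)}{\sigma^2(z)}\,dz\,dy=\infty.
\end{equation}
The associated control begins with the jump
\[
D_0=\sum_{i=1}^n(x-b_i)\mathbf 1_{\{x\in\cS_i\}}+\delta\,\mathbf 1_{\{x\geq\beta\}}.
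\]
Afterwards it acts at the rate $u(X_t)$, reflects $X$ downwards at each $b_i\in(l,\beta)$ in the sense of Skorokhod, and moves $X$ from $a_i$ to $b_i$ when $X_{t-}=a_i$.
\end{definition}

By Feller's test \cite[Section II.1.6]{BS}, condition \eqref{feller} means that the diffusion with drift $\mu-u$ does not reach $\beta$ from below in finite time; $\beta$ is then called a \emph{mild threshold}. The strategy $(0,[c,r),0)$ with $c\in(l,r)$ is pure reflection at $c$, and is called a \emph{strong threshold} strategy. Since $\mu$ and $\sigma$ are Lipschitz, its state equation has a unique strong solution \cite{Tanaka}.

\subsection{Admissible control strategies}

The \emph{limiting cost criteria} $w(x;q,u,\cS)$ and $J(x;u,\cS)$ of a strategy $(u,\cS,\delta)$ are defined as follows. For $x<\beta$ they are the costs \eqref{w} and \eqref{J}, which do not depend on $\delta$. For $x\geq\beta$ they are the respective limits of these costs as $\delta\downarrow0$. The strategy is \emph{admissible} if, for all $x\in(l,r)$ and $q\in Q$, its state equation \eqref{X} has a unique strong solution and both limiting criteria exist and are finite.

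A strategy is an \emph{admissible deviation} at $x$ if, for some $\epsilon\in(0,x-l)$, its state equation has a unique strong solution up to
\[
\theta_\epsilon:=\inf\{t\geq0:X_t\notin(x-\epsilon,x+\epsilon)\}.
\]

\begin{remark}\label{rem:dev}
We need only two facts about admissible deviations at $x$.
\begin{enumerate}[\rm(a)]
\item If $D_0=0$, then $D$ is continuous on $[0,\theta_\epsilon]$ for all small $\epsilon$. Indeed, later jumps start only from the finitely many points $a_i$ with $a_i>b_i$, and $D_0=0$ implies that $x$ is not one of them.
\item Every strong threshold strategy $(0,[c,r),0)$ is an admissible deviation. If $c<x$, then $D_0=x-c$. If $c>x$, then $D=0$ on $[0,\theta_\epsilon]$ for all small $\epsilon$.
\end{enumerate}
\end{remark}

\subsection{Equilibrium}

\begin{definition}[Equilibrium]\label{def:eq}
Let $(u,\cS,\delta)$ be admissible. The pair $(u,\cS)$ is an equilibrium strategy if the following holds for every $x\in(l,r)$ and every admissible deviation at $x$, with control $D$ and state $X$.
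\begin{enumerate}[\rm(i)]
\item If $D_0=0$, then
\begin{equation}\label{EQ1}
\liminf_{\epsilon\downarrow0}\frac{J_\epsilon(x)-J(x;u,\cS)}{\E_x[\theta_\epsilon]}\geq0,
\end{equation}
where $J_\epsilon(x):=\int_0^\infty w_\epsilon(x;q)\,dF(q)$ and
\begin{equation}\label{weps}
w_\epsilon(x;q):=\E_x\bigg[\int_0^{\theta_\epsilon}e^{-qt}\big(f(X_t)\,dt+dD_t\big)+e^{-q\theta_\epsilon}w(X_{\theta_\epsilon};q,u,\cS)\bigg].
\end{equation}
\item If $D_0>0$, then
\begin{equation}\label{EQ2}
J(x;u,\cS)\leq D_0+J(x-D_0;u,\cS).
\end{equation}
\end{enumerate}
\end{definition}

This is \cite[Definition 3.12]{BLR} in shorter notation. There, the two cases are described by the position of $x$ relative to the thresholds of the deviation, \eqref{EQ1} is multiplied by $-1$, and \eqref{EQ2} is written out for each possible landing point $x-D_0$.

\section{A verification theorem for strong and mild threshold control strategies}\label{sec:main}

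Throughout this section we fix a \emph{candidate}. This is a strategy $(u,\cS,\delta)$ as in Definition \ref{def:strategy} with $\cS=[b,r)$, whose state equation has a unique strong solution for every $x\in(l,r)$, and which is of one of two types:
\begin{itemize}
\item $l<b<\beta=r$, so that $b$ is reflecting and $\delta=0$;
\item $l<b=\beta<r$, so that $b$ is inaccessible and $\delta>0$.
\end{itemize}
Let $\cJ$ be the set of discontinuities of $u$ in $(l,b)$. The waiting and mild action regions are
\[
\mathcal W:=\{x\in(l,b):u(x)=0\},\qquad \mathcal M:=\{x\in(l,b):u(x)>0\}.
\]
As in \cite{BLR}, we suppose that the candidate comes with solutions to its boundary value problems.

\begin{assumption}\label{ass:bvp}
For each $q\in Q$ there is a function $v_q\in\mathcal C^1(l,r)\cap\mathcal C^2\big((l,r)\setminus(\cJ\cup\{b\})\big)$, with $|v_q''(x\pm)|<\infty$ for all $x\in(l,r)$, such that
\begin{align}
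&f+(\Af-q)v_q-u\,(v_q'-1)=0\quad\text{on }(l,b)\setminus\cJ,\label{BVPa}\\
&v_q(x)=x-b+v_q(b),\quad x\in[b,r),\label{BVPb}\\
&v_q(l):=v_q(l+)=f(l)/q.\label{BVPc}
\end{align}
\end{assumption}

We set $U_q(x):=v_q(x)-x$ and $\phi_q:=f+\mu-qv_q$, and we denote the averages of $v_q$, $U_q$ and $\phi_q$ by
\[
V(x):=\int_0^\infty v_q(x)\,dF(q),\qquad U(x):=V(x)-x,\qquad \phi(x):=\int_0^\infty\phi_q(x)\,dF(q).
\]
Two lemmas prepare the statement of the theorem. The first identifies $V$ as the cost of the candidate.

\begin{lemma}\label{lem:cost}
Under Assumption \ref{ass:bvp}, the candidate is admissible, $w(\cdot;q,u,\cS)=v_q$ for $q\in Q$, and $J(\cdot;u,\cS)=V$. There is a constant $K$ such that
\begin{equation}\label{bound}
0\leq v_q(x)\leq K(1+q^{-1})+(x-b)^+,\qquad x\in[l,r),\ q\in Q.
\end{equation}
Moreover, $V$ is finite and continuous on $[l,r)$, and $\phi$ is finite and continuous on $(l,r)$.
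\end{lemma}

\begin{proof}
Start the candidate at $x\in(l,b]$ with $x<\beta$. Then $X$ is continuous, stays in $[l,b]$ and never reaches $\beta$. The control is $dD_t=u(X_t)\,dt+dL_t$, where the reflection term $L$ (absent if $b=\beta$) grows only when $X_t=b$.

Let $p,q\in Q$. It\^o's formula holds for continuous semimartingales and $\mathcal C^1$ functions with locally absolutely continuous derivative, such as $v_p$ on $(l,\beta)$. Since $\sigma>0$, the occupation times formula shows that, before $\tau$, the process $X$ spends zero time in the countable set $\cJ\cup\{b\}$ (see \cite[Chapter VI, \S1]{RY} for both facts). Using \eqref{BVPa} and $v_p'(b)=1$, we obtain for $t<\tau$
\[
e^{-qt}\big(f(X_t)\,dt+dD_t\big)+d\big(e^{-qt}v_p(X_t)\big)=(p-q)e^{-qt}v_p(X_t)\,dt+e^{-qt}(\sigma v_p')(X_t)\,dW_t.
\]
Take compact intervals $I_k\uparrow(l,\beta)$, integrate up to $k\wedge\inf\{t:X_t\notin I_k\}$, and take expectations. These times increase to $\tau$, and $v_p$ is bounded on $[l,b]$. Monotone and bounded convergence, together with \eqref{BVPc}, give the resolvent equation
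\begin{equation}\label{resolvent}
\E_x\bigg[\int_0^\tau e^{-qt}\big(f(X_t)\,dt+dD_t\big)+e^{-q\tau}\frac{f(l)}p\bigg]=v_p(x)+(p-q)\,\E_x\bigg[\int_0^\tau e^{-qt}v_p(X_t)\,dt\bigg].
\end{equation}

The choice $p=q$ shows that $w(x;q,u,\cS)=v_q(x)$. In particular, $v_q(x)$ is non-negative, and it is non-increasing, hence measurable, in $q$. Now fix $p$ and put $M:=\sup_{[l,b]}v_p$. The right-hand side of \eqref{resolvent} is at most $M+pM/q$, so $v_q(x)\leq M+(pM+f(l))/q$. Continuity of $v_q$ and \eqref{BVPb} then give \eqref{bound}. The claims about $V$ and $\phi$ follow from Assumption \ref{ass:F} by dominated convergence.

Finally, from $x\geq b$ the candidate jumps to $b-\delta$, which is a starting point of the kind just treated. Its costs \eqref{w} and \eqref{J} are therefore $x-b+\delta+v_q(b-\delta)$ and $x-b+\delta+V(b-\delta)$. For $\delta=0$, or in the limit $\delta\downarrow0$, these equal $v_q(x)$ and $V(x)$.
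\end{proof}

The second lemma averages the differential equation \eqref{BVPa} over $q$.

\begin{lemma}\label{lem:ode}
Under Assumption \ref{ass:bvp}, $U$ is constant on $[b,r)$, belongs to $\mathcal C^1(l,b)\cap\mathcal C^2\big((l,b)\setminus\cJ\big)$, and satisfies
\begin{equation}\label{ode}
\Af U+\phi=u\,U'\quad\text{on }(l,b)\setminus\cJ.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{BVPb}. Equation \eqref{BVPa} reads $\Af U_q+\phi_q=uU_q'$, or equivalently $(\rho U_q')'=-2\rho\phi_q/\sigma^2$ with $\rho$ from \eqref{rho}. Since $u\geq0$, the function $\rho$ stays bounded as $y\uparrow b$. As $U_q'(b)=0$, integrating twice gives
\[
U_q(x_2)-U_q(x_1)=\int_{x_1}^{x_2}\frac1{\rho(y)}\int_y^b\frac{2\rho(z)\phi_q(z)}{\sigma^2(z)}\,dz\,dy,\qquad l<x_1<x_2<b.
\]
By \eqref{bound}, $|\phi_q|$ is at most a constant times $1+q$ on $[x_1,b]$. Fubini's theorem thus yields the same identity for $U$ and $\phi$. Here $\phi$ is continuous, and $\rho$ is positive, continuous, and $\mathcal C^1$ off $\cJ$. Differentiating the identity proves the remaining claims.
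\end{proof}

We can now state the theorem. Its proof occupies Section \ref{sec:proof}.

\begin{theorem}[Verification]\label{thm:main}
Let $(u,[b,r),\delta)$ be a candidate of either type that satisfies Assumption \ref{ass:bvp}. Then $J(\cdot;u,[b,r))=V$, and $(u,[b,r))$ is an equilibrium strategy if and only if
\begin{align}
&V'(x)\leq1, &&x\in{\rm int}(\mathcal W),\tag{I}\label{I}\\
&V'(x)=1, &&x\in\overline{\mathcal M}\setminus\{l,b\},\tag{II}\label{II}\\
&f(x)+\mu(x)-{\textstyle\int_0^\infty}q\,v_q(x)\,dF(q)\geq0, &&x\in[b,r).\tag{III}\label{III}
\end{align}
\end{theorem}

\begin{remark}[Comparison of hypotheses]
Theorem 4.4 of \cite{BLR} has the same conclusion. It assumes in addition that $F$ has a finite second moment, and that
\[
(1+q)\big(|v_q''(x)|\mathbf 1_{\{x\notin\cJ\cup\{b\}\}}+|v_q'(x)|\big)+(1+q+q^2)|v_q(x)|
\]
has a majorant that is locally bounded in $x$ and $F$-integrable in $q$. It is therefore contained in Theorem \ref{thm:main}.
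\end{remark}

\begin{remark}[The class of deviations]
The sufficiency proof gives \eqref{EQ1} for every continuous control with $D_0=0$, whether Markovian or not. The necessity proof uses only strong threshold strategies. Hence, under Assumption \ref{ass:bvp}, a candidate that withstands all strong threshold deviations also withstands all continuous deviations and all immediate jumps.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Admissibility and $J(\cdot;u,\cS)=V$ were shown in Lemma \ref{lem:cost}. Condition \eqref{III} says that $\phi\geq0$ on $[b,r)$. Conditions \eqref{I} and \eqref{II} together are equivalent to
\begin{equation}\label{comp}
U'\leq0\quad\text{and}\quad u\,U'=0\quad\text{on }(l,b).
\end{equation}
Indeed, the sets in \eqref{I} and \eqref{II} partition $(l,b)$ and $u$ vanishes on the first, so these conditions imply \eqref{comp}. Conversely, $uU'=0$ forces the continuous function $U'$ to vanish on $\mathcal M$, and hence on its closure in $(l,b)$.

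The jump condition \eqref{EQ2} reads $U(x)\leq U(x-D_0)$. It remains to express \eqref{EQ1} through $U$ and $\phi$.

\subsubsection{The equilibrium condition \eqref{EQ1}}

\begin{proposition}\label{prop:exp}
Let Assumption \ref{ass:bvp} hold and let $I:=[x-\epsilon_0,x+\epsilon_0]\subset(l,r)$ with $\epsilon_0>0$. Suppose that $(D,X)$ solves \eqref{X} on $[0,\theta_{\epsilon_0}]$, where $D$ is continuous and $D_0=0$. Then $0<\E_x[\theta_\epsilon]<\infty$ for $0<\epsilon\leq\epsilon_0$, and
\begin{equation}\label{exp}
\frac{J_\epsilon(x)-V(x)}{\E_x[\theta_\epsilon]}=\frac{\E_x[U(X_{\theta_\epsilon})]-U(x)}{\E_x[\theta_\epsilon]}+\phi(x)+o(1)\qquad\text{as }\epsilon\downarrow0.
\end{equation}
\end{proposition}

\begin{proof}
Write $\theta=\theta_\epsilon$. By continuity, $\theta>0$ and $|X_t-x|\leq\epsilon$ for $t\leq\theta$.

\smallskip
\emph{Step 1. The exit time.}
Let $\chi(y):=Ce^{-\lambda y}$, so that $\Af\chi=(\frac12\lambda^2\sigma^2-\lambda\mu)\chi$. Choose first $\lambda>0$ and then $C>0$ so large that $\Af\chi\geq1$ on $I$. Put $c_\epsilon:=\chi(x-\epsilon)-\chi(x+\epsilon)$, which tends to zero with $\epsilon$. Since $-\chi'(X_t)\,dD_t\geq0$, It\^o's formula gives, for $0\leq t<T<\infty$,
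\[
\E_x[T\wedge\theta-t\wedge\theta]\leq\E_x\big[\chi(X_{T\wedge\theta})-\chi(X_{t\wedge\theta})\big]\leq c_\epsilon\,\mathbb P_x(\theta>t).
\]
Letting $T\to\infty$, we get $\E_x[(\theta-t)^+]\leq c_\epsilon\,\mathbb P_x(\theta>t)$. Setting $t=0$, and separately integrating over $t\geq0$, we find
\begin{equation}\label{moments}
\E_x[\theta]\leq c_\epsilon\qquad\text{and}\qquad\tfrac12\E_x[\theta^2]\leq c_\epsilon\,\E_x[\theta].
\end{equation}

\smallskip
\emph{Step 2. Removing the control.}
Let $q\in Q$ and apply the product rule to $e^{-qt}X_t$. The stochastic integral has a bounded integrand and $\E_x[\theta]<\infty$, so
\[
\E_x\bigg[\int_0^\theta e^{-qt}\,dD_t\bigg]=x-\E_x\big[e^{-q\theta}X_\theta\big]+\E_x\bigg[\int_0^\theta e^{-qt}\big(\mu(X_t)-qX_t\big)\,dt\bigg].
\]
Insert this into \eqref{weps}. By Lemma \ref{lem:cost}, the two terminal terms combine to $e^{-q\theta}U_q(X_\theta)$. Writing $e^{-q\theta}=1-\int_0^\theta qe^{-qt}\,dt$, we arrive at the exact identity
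\begin{equation}\label{exact}
w_\epsilon(x;q)-v_q(x)=\E_x[U_q(X_\theta)]-U_q(x)+\E_x\bigg[\int_0^\theta e^{-qt}R_q(X_t,X_\theta)\,dt\bigg],
\end{equation}
where $R_q(y,z):=f(y)+\mu(y)-q\big(y+U_q(z)\big)$.

\smallskip
\emph{Step 3. The limit.}
Let $m_\epsilon(q)$ be the last expectation in \eqref{exact} divided by $\E_x[\theta]$. The function $R_q$ is continuous and $R_q(x,x)=\phi_q(x)$. Using $1-e^{-qt}\leq qt$ and \eqref{moments}, we have for each fixed $q$
\[
|m_\epsilon(q)-\phi_q(x)|\leq\sup_{y,z\in[x-\epsilon,x+\epsilon]}|R_q(y,z)-R_q(x,x)|+q\,c_\epsilon\,|\phi_q(x)|\longrightarrow0.
\]
Also, $|m_\epsilon(q)|\leq\sup_{I\times I}|R_q|$, which by \eqref{bound} is at most a constant times $1+q$. Dominated convergence gives $\int m_\epsilon\,dF\to\phi(x)$. Integrating \eqref{exact} against $F$ and dividing by $\E_x[\theta]$ now proves \eqref{exp}.
\end{proof}

\subsubsection{Proof: \eqref{I}--\eqref{III} $\Rightarrow$ \eqref{EQ1}--\eqref{EQ2}}

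The function $U$ is continuous on $[l,r)\cap\mathbb R$, non-increasing on $(l,b)$ by \eqref{comp}, and constant on $[b,r)$. It is therefore non-increasing on all of $[l,r)\cap\mathbb R$, which gives \eqref{EQ2}.

Now take a deviation at $x$ with $D_0=0$. Proposition \ref{prop:exp} applies by Remark \ref{rem:dev}(a).

\smallskip
\emph{Case $x\geq b$.} Here $U(x)$ is the minimum of $U$, so $U(X_{\theta_\epsilon})\geq U(x)$. Since $\phi(x)\geq0$ by \eqref{III}, the expansion \eqref{exp} gives \eqref{EQ1}.

\smallskip
\emph{Case $x<b$.} By \eqref{ode} and \eqref{comp}, we have $U''=-2(\mu U'+\phi)/\sigma^2$ on $(l,b)$ outside the locally finite set $\cJ$. Both $U'$ and the right-hand side are continuous on $(l,b)$. Hence $U\in\mathcal C^2(l,b)$ and $\Af U=-\phi$ on $(l,b)$. For small $\epsilon$, It\^o's formula and $U'\leq0$ yield
\[
\E_x[U(X_{\theta_\epsilon})]-U(x)\geq-\E_x\bigg[\int_0^{\theta_\epsilon}\phi(X_t)\,dt\bigg]=-\big(\phi(x)+o(1)\big)\E_x[\theta_\epsilon],
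\]
and \eqref{exp} again gives \eqref{EQ1}.

\subsubsection{Proof: \eqref{EQ1}--\eqref{EQ2} $\Rightarrow$ \eqref{I}--\eqref{III}}

We test the equilibrium against the strong threshold strategies of Remark \ref{rem:dev}(b).

\smallskip
\emph{Step 1. Jumping at once.} For $l<c<x<r$, condition \eqref{EQ2} gives $U(x)\leq U(c)$. Thus $U'\leq0$ on $(l,b)$.

\smallskip
\emph{Step 2. Doing nothing.} Let $x\in(l,r)\setminus(\cJ\cup\{b\})$ and take $c\in(x,r)$, so that $D=0$ on $[0,\theta_\epsilon]$ for small $\epsilon$. By Lemma \ref{lem:ode}, $U$ is $\mathcal C^2$ near $x$. It\^o's formula then shows that the quotient on the right-hand side of \eqref{exp} tends to $\Af U(x)$, so \eqref{EQ1} becomes
\[
\Af U(x)+\phi(x)\geq0.
\]
For $x>b$ this says that $\phi(x)\geq0$, and \eqref{III} follows by continuity of $\phi$ at $b$. For $x<b$ it says, by \eqref{ode}, that $u(x)U'(x)\geq0$. Since $u\geq0$ and $U'\leq0$, we get $uU'=0$ on $(l,b)\setminus\cJ$, and then on all of $(l,b)$ by right-continuity. This proves \eqref{comp}, and with it \eqref{I} and \eqref{II}. \hfill$\square$

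\begin{thebibliography}{99}

\bibitem{Alvarez}
L.~H.~R. Alvarez.
On the option interpretation of rational harvesting planning.
\emph{J. Math. Biol.}, 40:383--405, 2000.

\bibitem{BKM}
T.~Bj\"ork, M.~Khapko, and A.~Murgoci.
\emph{Time-Inconsistent Control Theory with Finance Applications}.
Springer, 2021.

\bibitem{BCL}
A.~Bodnariu, S.~Christensen, and K.~Lindensj\"o.
Local time pushed mixed stopping and smooth fit for time-inconsistent stopping problems.
arXiv:2206.15124, 2022.

\bibitem{BLR}
A.~Bodnariu, K.~Lindensj\"o, and N.~Rodosthenous.
Time-inconsistent singular control problems: Reflection and absolutely continuous controls with exploding rates.
arXiv:2507.04836, 2025.

\bibitem{BS}
A.~N. Borodin and P.~Salminen.
\emph{Handbook of Brownian Motion: Facts and Formulae}.
Birkh\"auser, 2nd edition, 2002.

\bibitem{CaoGLL}
Y.~Cao, G.~Guan, Z.~Liang, and X.~Luo.
Equilibrium singular dividend control under ambiguity aggregation of heterogeneous discount rates.
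arXiv:2606.25461, 2026.

\bibitem{ChenGLL}
X.~Chen, G.~Guan, Z.~Liang, and X.~Luo.
Equilibrium singular dividend control with regime switching and bankruptcy under non-exponential discounting.
arXiv:2610.19655, 2026.

\bibitem{CL}
S.~Christensen and K.~Lindensj\"o.
On time-inconsistent stopping problems and mixed strategy stopping times.
\emph{Stochastic Process. Appl.}, 130:2886--2917, 2020.

\bibitem{Dynkin}
E.~B. Dynkin.
\emph{Markov Processes}, Vol.~I.
Springer, 1965.

\bibitem{EWZ}
S.~Ebert, W.~Wei, and X.~Y. Zhou.
Weighted discounting: On group diversity, time-inconsistency, and consequences for investment.
\emph{J. Econom. Theory}, 189:105089, 2020.

\bibitem{HT}
J.~M. Harrison and A.~J. Taylor.
Optimal control of a Brownian storage system.
\emph{Stochastic Process. Appl.}, 6:179--194, 1978.

\bibitem{LS}
J.~Lempa and H.~Saarinen.
On asymptotic relations between singular and constrained control problems of one-dimensional diffusions.
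arXiv:1909.06115, 2019.

\bibitem{LLY}
Z.~Liang, X.~Luo, and F.~Yuan.
Equilibria for time-inconsistent singular control problems.
\emph{SIAM J. Control Optim.}, 62, 2024. arXiv:2310.09198.

\bibitem{RY}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}.
Springer, 3rd edition, 1999.

\bibitem{Strotz}
R.~H. Strotz.
Myopia and inconsistency in dynamic utility maximization.
\emph{Rev. Econom. Stud.}, 23:165--180, 1955.

\bibitem{Tanaka}
H.~Tanaka.
Stochastic differential equations with reflecting boundary condition in convex regions.
\emph{Hiroshima Math. J.}, 9:163--177, 1979.

\end{thebibliography}

\end{document}
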